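# Constructing Dynamic Treatment Regimes from Short Follow-up When the Disease State Is Hidden

Claude

*Autonomous unpublished manuscript*

## Abstract

A regime for a chronic disease is judged over a lifetime but estimated from a short study. We consider this problem when the disease follows a time-homogeneous Markov process with at most $d$ hidden states, rewards are bounded, and finitely many treatments are sequentially randomized with known probabilities bounded away from zero. The measurements may have any distribution on any measurable space, and regimes may use the entire history. We show that $n$ patients followed for $2d-1$ decisions suffice to estimate the infinite-horizon value, at any discount factor $\gamma$, with error of order $(1-\gamma)^{-4d}n^{-1/2}(\log n)^2$. The bound is uniform over all such processes and over any fixed class of regimes of Vapnik–Chervonenkis type. It needs no rank, separation, mixing or smoothness condition. It yields a regret bound relative to the best regime in the class, and finite-sample confidence intervals that remain valid under ties. With $2d-2$ decisions the value is not identified in general, and the power of $(1-\gamma)^{-1}$ must grow linearly in $d$. The constants grow quickly with $d$, and no efficient algorithm is claimed.

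## 1. Introduction

A dynamic treatment regime assigns each treatment according to what has been observed about the patient so far (Murphy, 2003; Robins, 2004). In a chronic disease the decisions continue indefinitely, whereas a study records only the first few.

The aim of this paper is to determine how much follow-up is needed to learn a good lifetime regime when the measurements do not reveal the state of the disease.

The problem comes from Ertefaie (2014), who estimated infinite-horizon regimes for diabetes from trajectories of fixed length. His method assumes that a summary of the last few visits is Markov and that the optimal action-value function is linear in known features. Its root-$n$ rate requires either a small discount factor or a unique optimal treatment. Later methods relax the modelling assumptions but keep an observed Markov state (Luckett et al., 2020; Shi et al., 2022; Tran et al., 2024). If laboratory values, images and notes are noisy indicators of an underlying condition, however, no fixed number of past visits need form a Markov state.

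Hidden-state models address this difficulty, and Xu et al. (2020) use parametric ones to construct regimes. Most finite-sample theory requires that the hidden states be quantitatively distinguishable from the measurements (Hsu et al., 2012; Liu et al., 2022). Conditions of this kind also underlie methods for general measurement spaces (Uehara et al., 2023) and for history-dependent regimes (Zhang & Jiang, 2025). Hu & Wager (2023) avoid them by assuming mixing. With no bound on the number of hidden states, they find that the minimax rate is polynomially slower than the parametric rate.

The two closest results need neither kind of assumption. Kwon et al. (2024) treat a hidden class that never changes, with finitely many observed states. Sekhari et al. (2021) allow arbitrary observations in a low-rank Markov decision process, and extrapolate the rewards of a memoryless policy by a linear recurrence. In general, no recurrence of bounded order is available once the regime uses earlier measurements.

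It is classical that sequences of length $2d-1$ determine the law of a $d$-state process (Paz, 1971). This does not provide an estimator. Without restrictions on the measurements, even the law of one visit cannot be estimated uniformly in total variation. Without a rank condition, the matrices that would extrapolate it cannot be stably inverted. We show that the value of an arbitrary history-dependent regime can nevertheless be estimated at the parametric rate, up to logarithms, from exactly this much follow-up. To our knowledge, this is the first such guarantee for unrestricted measurements.

Section 2 describes the data and the estimator. Section 3 gives the error bound, Section 4 gives lower bounds, and Section 5 discusses limitations. Complete proofs follow in the supplementary material.

## 2. Constructing the regime

### 2.1. Data structure

We observe $n\ge2$ independent and identically distributed trajectories $(X_0,A_0,X_1,\ldots,A_{T-1},X_T)$. The measurement $X_t$ lies in an arbitrary measurable space $\mathcal X$, and the treatment $A_t$ lies in a set of $K$ elements. The history at time $t$ is $O_t=(X_0,A_0,\ldots,A_{t-1},X_t)$. A regime $\pi$ is a measurable map from histories to treatments.

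### 2.2. Potential outcomes

Each regime defines a potential trajectory of measurements and of hidden states $Z_t\in\{1,\ldots,d\}$. Some states may be unused, so $d$ need only be a known upper bound. We make the following assumptions.

*A.1 Hidden Markov structure and time homogeneity.* In the study and under every regime, $(Z_0,X_0)$ has law $\nu_0$. Given all states, measurements and treatments up to time $t$, the pair $(Z_{t+1},X_{t+1})$ has law $\kappa_0(\cdot\mid Z_t,A_t)$.

*A.2 Sequential randomization.* In the study, $\operatorname{pr}(A_t=a\mid O_t,Z_0,\ldots,Z_t)=g_t(a\mid O_t)$ for known functions $g_t$.

*A.3 Positivity.* There is $b>0$ such that $g_t(a\mid O_t)\ge b$ for every treatment and history.

We call any pair $\theta=(\nu,\kappa)$ of this form a $d$-state model. The true model $\theta_0=(\nu_0,\kappa_0)$ is otherwise unrestricted. States may be rare, absorbing or arbitrarily similar to one another. Death counts as one of the states.

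### 2.3. The likelihood

For $B\subset\mathcal X$, let $\nu(B)$ be the vector with entries $\nu(\{z\}\times B)$. Let $M_a(B)$ be the matrix whose $(z',z)$ entry is $\kappa(\{z'\}\times B\mid z,a)$.

A *rectangle* is a list $R=(B_0,a_0,B_1,\ldots,a_{j-1},B_j)$ with $0\le j\le2d-1$. If the listed treatments are given, the probability that $X_i\in B_i$ for all $i\le j$ is
$$
p_\theta(R)=1^\top M_{a_{j-1}}(B_j)\cdots M_{a_0}(B_1)\nu(B_0).
$$
When $T\ge2d-1$, an unbiased estimator of $p_{\theta_0}(R)$ for fixed $R$ is
$$
\hat p(R)=\mathbb P_n\left[\prod_{i=0}^{j}I(X_i\in B_i)\prod_{i=0}^{j-1}\frac{I(A_i=a_i)}{g_i(a_i\mid O_i)}\right],
$$
where $\mathbb P_n$ averages over patients. Our estimator uses only the first $2d-1$ decisions.

### 2.4. Preliminaries

The reward at time $t$ is a known measurable function $r_t(O_t)\in[0,1]$. For $0<\gamma<1$, the normalized value of a regime and the effective horizon are
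$$
V_\theta(\pi)=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}\,\mathbb E_\theta^\pi\, r_t(O_t),\qquad H=(1-\gamma)^{-1}.
$$
We seek the best regime in a class $\Pi$.

*A.4 Size of the class.* The class $\Pi$ is countable. For some $v\ge1$, its members produce at most $m^v$ distinct treatment vectors on any $m\ge2$ histories.

A single regime, however complicated, satisfies A.4 with $v=1$. The rules $\arg\max_a\beta^\top\varphi(O_t,a)$ of the type used by Ertefaie (2014), with $\beta\in\mathbb Q^p$ and a fixed order for breaking ties, satisfy it with $v=p(3+2\log_2K)$. Indeed, $mK^2$ linear forms in $\beta$ have at most $(2mK^2+1)^p$ sign patterns. The features $\varphi$ need not describe a Markov state or an action-value function. Countability is needed only for measurability.

### 2.5. The proposed estimating inequalities

We fit a model supported on the $2dn$ recorded measurements, which we call *donors*. The fit is checked only on events built from the way that regimes and rewards respond to a measurement. The construction uses two integers $N$ and $J$. They depend only on $d$ and are fixed in Lemmas 1 and 2.

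A *script* of length $t$ is a deterministic artificial patient. It consists of:

- a time $s\in\{0,\ldots,t\}$ and a prefix $(x_0,a_0,\ldots,x_{s-1},a_{s-1})$ whose measurements are donors;
- a starting state in $\{1,\ldots,N\}$;
- for each time $s+1,\ldots,t$, a table mapping each state and treatment to a new state and a donor;
- a sign $\pm1$ for each state.

Given a regime $\pi$ and a point $x\in\mathcal X$, append $x$ to the prefix. Then let $\pi$ choose treatments and the tables supply measurements until time $t$. Let $u(x)$ be the resulting reward $r_t$ multiplied by the sign of the final state. We call the function $u:\mathcal X\to[-1,1]$ a $(\pi,t)$-*probe*.

A *cell of order $k$* is a Boolean combination of at most $J$ sets
$$
\{x:c_0+c_1u_1(x)+\cdots+c_ku_k(x)>0\},
$$
formed from the same $k$ probes with arbitrary real coefficients. Let $\mathcal R(\pi,t,k)$ be the set of rectangles whose sides are cells of order $k$ made from $(\pi,t)$-probes.

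Fix $\delta\in(0,1)$ and put
$$
\eta_{t,k}=\left\{\frac{t(k+v)\log n+\log(1/\delta)}{n}\right\}^{1/2}.
$$
Let $\hat\Theta$ be the set of $d$-state models, supported on the donors and having rational probabilities, that satisfy
$$
|p_\theta(R)-\hat p(R)|\le C_0\,\eta_{t,k}
\qquad\text{for all }\pi\in\Pi,\quad 1\le t,k\le n,\quad R\in\mathcal R(\pi,t,k). \tag{1}
$$
Both probabilities depend only on which donors each cell contains, so (1) is a finite system. We take $\hat\theta$ to be the first member of $\hat\Theta$ in a fixed enumeration, or an arbitrary model if $\hat\Theta$ is empty. The fit does not depend on $\gamma$.

## 3. Calculation of the error

**Theorem 1 (Uniform estimation, regret and inference).** *Suppose that A.1–A.4 hold and $T\ge2d-1$. There are constants $C_0$ and $C_1$, depending only on $(d,K,b)$, with the following property. Put*
$$
\epsilon_n=C_1H^{4d}\,\frac{\log n}{n^{1/2}}\left[\log n+v^{1/2}+\{\log(1/\delta)\}^{1/2}\right].
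$$
*With probability at least $1-\delta$, the set $\hat\Theta$ is nonempty and the following statements hold for all $\gamma\in(0,1)$.*

*I. We have $\sup_{\pi\in\Pi}|V_{\hat\theta}(\pi)-V_{\theta_0}(\pi)|\le\epsilon_n$.*

*II. If $\hat\pi$ maximizes $V_{\hat\theta}$ over $\Pi$ to within $\epsilon_n$, then $V_{\theta_0}(\hat\pi)\ge\sup_{\pi\in\Pi}V_{\theta_0}(\pi)-3\epsilon_n$.*

*III. The intervals $V_{\hat\theta}(\pi)\pm\epsilon_n$ cover the values of all regimes in $\Pi$, including any selected from the data. The interval $\sup_\Pi V_{\hat\theta}\pm\epsilon_n$ covers $\sup_\Pi V_{\theta_0}$.*

*Proof.* See Section S3.

The constants do not depend on $\mathcal X$ or $\theta_0$, and neither the best regime nor the best treatment need be unique. The theorem does not say that $\hat\theta$ is close to $\theta_0$. For continuous measurements, the two models give mutually singular laws.

The main step is a deterministic inequality.

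**Proposition 1.** *Let $\theta$ and $\theta'$ be $d$-state models supported on a common set of $m$ donors. Fix a regime $\pi$ and a time $t\ge1$, and put*
$$
\Delta_k=\max_{R\in\mathcal R(\pi,t,k)}|p_\theta(R)-p_{\theta'}(R)|.
$$
*For every integer $i_*\ge0$,*
$$
|\mathbb E_\theta^\pi r_t-\mathbb E_{\theta'}^\pi r_t|
\le C\,t^{4d-1}(\log2m)^{1/2}\left(2^{-i_*/2}+\sum_{i=0}^{i_*}2^{-i/2}\Delta_{2^i}\right), \tag{2}
$$
*where $C$ depends only on $d$.*

*Proof.* See Section S2.

The weights in (2) explain the rate. The data control $\Delta_k$ only to about $(k/n)^{1/2}$, but this discrepancy enters with weight $k^{-1/2}$. Each scale therefore contributes about $n^{-1/2}$. To obtain the product of these two factors, we approximate the pair of models at each scale in a norm that measures how visible each hidden direction is at that scale. This relative approximation takes the place of a rank condition.

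**Remark 1.** Suppose that the inverse probability weights in $\hat p$ are estimated, and that their mean absolute error over the sample is at most a known number $\zeta$ for each $j\le2d-1$. Every $\hat p(R)$ then changes by at most $\zeta$. If $\zeta$ is added to the tolerances in (1), the same proof gives Theorem 1 with $\epsilon_n$ increased by $CH^{4d}(\log n)^{1/2}\zeta$.

## 4. The role of follow-up and discounting

The follow-up in Theorem 1 cannot be shortened, and its rate in $n$ is optimal up to logarithms. Both facts can be seen with binary measurements.

**Theorem 2 (Lower bounds).** *Let $\mathcal X=\{0,1\}$ and $r_t=I(X_1=\cdots=X_t=0)$. Fix a regime $\pi$, a discount factor $\gamma$ and any design satisfying A.2.*

*I. If $T\le2d-2$, there are two $d$-state models that give the data the same law but give $\pi$ different values.*

*II. If $2d-1\le T\le H$ and $H\ge2$, then for every estimator of $V_{\theta_0}(\pi)$ there is a $d$-state model under which its error is at least*
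$$
c\,\min\{1,(H/T)^{2d-3/2}n^{-1/2}\}
$$
*with probability at least $1/4$. Here $c>0$ depends only on $d$.*

*Proof.* See Section S4.

## 5. Discussion

Under A.1–A.4, the number of hidden states determines how long patients must be followed. The dimension and smoothness of the measurements, and how well they distinguish the states, do not enter the error bound.

The result has several limitations. Assumption A.1 requires all persistent information about a patient to pass through $d$ states, so it does not contain every Markov model with a continuous observed state. Time homogeneity beyond the study cannot be checked from the data. Regret is measured against $\Pi$, not against all regimes. Observational data require accurately estimated treatment probabilities, as in Remark 1; Robins & Ritov (1997) explain why such knowledge matters when covariates are unrestricted. The constants are too large for the intervals to be used as they stand, and we report no numerical study.

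Three questions remain open. We do not know whether (1) can be solved efficiently, whether the logarithms can be removed, or where the best exponent of $H$ lies between $2d-3/2$ and $4d$.

---

# Supplementary material

## S1. Lemmas

Put $D=2d$. In Sections S1 and S2, $C$ denotes a constant that depends only on $d$ and may change from line to line. For a vector- or matrix-valued function $\mu$ on a finite set, write $\mu(\phi)=\sum_x\phi(x)\mu(x)$ and $\mu(B)=\sum_{x\in B}\mu(x)$.

The first lemma is a variant of the uniform bound on matrix products conjectured by Epperlein & Wirth (2023) and established in Colbrook & Stepaniants (2026, Theorem 2.1). We need a version for sums of norms and with a polyhedral unit ball, so we give a full proof.

**Lemma 1.** *There is an integer $N\ge D$, depending only on $D$, with the following property. For every norm $F$ on $\mathbb R^D$ and all $L,t\ge1$, there is a norm $G$ whose unit ball is a polytope with fewer than $N$ vertices, such that:*

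*I. $F\le G\le D^2(3DLt)^{D-1}F$;*

*II. if a finite family of matrices $W(x)$ satisfies*
$$
\sum_x\|W(x)y\|_1\le\|y\|_1,\qquad \sum_xF\{W(x)y\}\le LF(y)
$$
*for all $y$, then $\sum_xG\{W(x)y\}\le(1+1/t)G(y)$ for all $y$.*

*Proof.* By John's theorem there is a Euclidean norm $f$ with $f\le F\le D^{1/2}f$. Simultaneous diagonalization gives linear coordinates $c_1,\ldots,c_D$ and numbers $0<s_1\le\cdots\le s_D$ such that
$$
f(y)^2=\sum_ic_i(y)^2,\qquad D\|y\|_2^2=\sum_is_i^2c_i(y)^2.
$$
Define
$$
U_k=\{y:c_1(y)=\cdots=c_k(y)=0\},\qquad q_k(y)=\min_{y'\in U_k}\|y-y'\|_1,\qquad p_k=q_k/s_k.
$$
Since $\|\cdot\|_2\le\|\cdot\|_1\le D^{1/2}\|\cdot\|_2$, we have
$$
D^{-1/2}|c_k(y)|\le p_k(y)\le F(y). \tag{3}
$$
For the upper bound, choose $y'\in U_k$ to agree with $y$ in its last $D-k$ coordinates. It follows from (3) that $F\le D\sum_kp_k$.

Now let $y'$ attain the minimum in $q_k(y)$. For $j>k$,
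$$
q_j(y')\le q_j(y)+q_k(y)\le2q_j(y).
$$
The first $k$ coordinates of $y'$ vanish, so (3) gives $F(y')\le2D\sum_{j>k}p_j(y)$. For a family as in II, therefore,
$$
\sum_xp_k\{W(x)y\}
\le\frac1{s_k}\sum_x\|W(x)(y-y')\|_1+\sum_xF\{W(x)y'\}
\le p_k(y)+2DL\sum_{j>k}p_j(y).
$$
Take $G=D\sum_k\omega_kp_k$ with $\omega_k=(1+2DLt)^{k-1}$. Part I follows from (3). Part II follows because $2DL\sum_{k<j}\omega_k\le\omega_j/t$.

Finally, $q_k$ is the support function of $U_k^\perp\cap[-1,1]^D$. This polytope has at most $3^D$ vertices, since the relative interior of each face of the cube contains at most one. Thus $G$ is a maximum of at most $3^{D^2}$ linear forms, which bounds the number of vertices of its unit ball in terms of $D$. ∎

The second lemma is a signed, constrained form of the dense model theorem of Green & Tao (2008). The minimax approach is due to Reingold et al. (2008) and Gowers (2010), and the sampling step is Maurey's (Pisier, 1981). We need the approximation error to be proportional to $L$ and the constraints in I to be preserved exactly.

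**Lemma 2.** *There is an integer $J$, depending only on $D$, with the following property. Let $\mathcal U$ be a finite nonempty family of $[-1,1]$-valued functions on a set of $m$ points, and form cells from $\mathcal U$ as in Section 2.5. Let $q\le D^2$. Let $\rho_1,\ldots,\rho_D$ be seminorms on $\mathbb R^q$, each a sum of at most $D$ absolute values of linear forms.*

*Suppose that an $\mathbb R^q$-valued function $\mu$ satisfies $\|\mu(B)\|_\infty\le L$ for every cell $B$ of order $k$. Then there is a function $\mu'$ such that:*

*I. $\sum_x\rho_z\{\mu'(x)\}\le\sum_x\rho_z\{\mu(x)\}$ for every $z$;*

*II. $\sum_x\|\mu'(x)\|_1\le2q^{3/2}L$;*

*III. $\|\mu'(u)-\mu(u)\|_\infty\le CL\{(\log2m)/k\}^{1/2}$ for every $u\in\mathcal U$.*

*Proof.* Suppose that $|\phi|\le c$ and that all the sets $\{\phi>s\}$ and $\{\phi<s\}$ are cells of order $k$. Then
$$
\|\mu(\phi)\|_\infty=\left\|\int_0^c\big[\mu(\{\phi>s\})-\mu(\{\phi<-s\})\big]\,ds\right\|_\infty\le2cL. \tag{4}
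$$
In particular, $\|\mu(u)\|_\infty\le2L$ for $u\in\mathcal U$.

Let $\mathcal K$ be the set of functions satisfying I and II. It is a compact polytope containing zero. Call a function *elementary* if one of its $q$ coordinates is $\pm u$, with $u\in\mathcal U$, and the others vanish. Write $\langle\mu,U\rangle=\sum_x\mu(x)^\top U(x)$, and put $\lambda=\{2\log(5qm)/k\}^{1/2}$. By the minimax theorem, it suffices to prove that
$$
\langle\mu,U\rangle\le\max_{\mu'\in\mathcal K}\langle\mu',U\rangle+CL\lambda \tag{5}
$$
for every probability mixture $U$ of elementary functions.

Let $\tilde U$ be the average of $k$ independent draws from that mixture. Apply Hoeffding's inequality to its $qm$ coordinates and to $\langle\mu,\tilde U\rangle$. Since $2(qm+1)\exp(-k\lambda^2/2)<1$, some realization satisfies
$$
\max_x\|\tilde U(x)-U(x)\|_\infty\le\lambda,\qquad|\langle\mu,\tilde U-U\rangle|\le2L\lambda. \tag{6}
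$$

By linear programming duality, there are multipliers $\alpha_z,\beta\ge0$ such that
$$
\max_{\mu'\in\mathcal K}\langle\mu',U\rangle=\sum_z\alpha_z\sum_x\rho_z\{\mu(x)\}+2q^{3/2}L\beta \tag{7}
$$
and
$$
y^\top U(x)\le\sum_z\alpha_z\rho_z(y)+\beta\|y\|_1\qquad\text{for all }x,y.
$$
Hence $U(x)\in\mathcal Z+\beta[-1,1]^q$, where $\mathcal Z$ is the convex set with support function $\sum_z\alpha_z\rho_z$. This set is a sum of at most $D^2$ line segments. Let $P$ be Euclidean projection onto $\mathcal Z$, and put $\Phi(x)=\tilde U(x)-P\{\tilde U(x)\}$. By (6),
$$
\|\Phi(x)\|_2\le q^{1/2}(\beta+\lambda).
$$

The map $P$ is affine on each polyhedron formed by adding a face of $\mathcal Z$ to its normal cone, and these polyhedra cover $\mathbb R^q$. Their number, and the number of inequalities defining each, are bounded in terms of $D$. Each set $\{\Phi_i>s\}$ or $\{\Phi_i<s\}$ is therefore a Boolean combination of a bounded number of linear inequalities in $\tilde U(x)$. Let $J\ge1$ be such a bound. The coordinates of $\tilde U$ are linear combinations of $k$ members of $\mathcal U$, so these sets are cells of order $k$.

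Applying (4) to each coordinate gives $\langle\mu,\Phi\rangle\le2q^{3/2}L(\beta+\lambda)$. Since $P\{\tilde U(x)\}\in\mathcal Z$, we also have
$$
\langle\mu,P(\tilde U)\rangle\le\sum_z\alpha_z\sum_x\rho_z\{\mu(x)\}.
$$
Adding these inequalities and using (6) and (7) proves (5). ∎

## S2. Proof of Proposition 1

Combine the two models into one system on $\mathbb R^D$. In this section, $M_a(x)$ is the block-diagonal matrix formed from their transition matrices. The vector $\nu(x)$ stacks the baseline vector of $\theta$ on the negative of that of $\theta'$. Thus
$$
\sum_x\|M_a(x)y\|_1\le\|y\|_1,\qquad\sum_x\|\nu(x)\|_1=2.
$$
The difference to be bounded is
$$
\Psi(M,\nu)=\sum_{x_0,\ldots,x_t}r_t(o_t)\,1^\top M_{a_{t-1}}(x_t)\cdots M_{a_0}(x_1)\nu(x_0),
$$
where $a_j=\pi(o_j)$. This expression also makes sense for signed matrices. All probes below are $(\pi,t)$-probes. They have finitely many distinct restrictions to the donors.

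**Step 1: a norm for each scale.** Let
$$
\Lambda_{k,j}(y)=\max|1^\top W_j\cdots W_1y|,
$$
where each $W_i$ ranges over the matrices $M_a(B)$ with $B$ a cell of order $k$. For $\tau\in(0,1)$ and a constant $L\ge2$, define
$$
F_k(y)=\max\Big\{\tau\|y\|_1,\ \sup_{j\ge0}L^{-j}\Lambda_{k,j}(y)\Big\}.
$$
These norms increase with $k$. For cells $B$ of order $k$ they satisfy
$$
|1^\top y|\le F_k(y)\le\|y\|_1,\qquad F_k\{M_a(B)y\}\le LF_k(y). \tag{8}
$$

Apply Lemma 1, with $j$ in place of $t$, to the families consisting of a single matrix $M_a(B)$. This gives
$$
\Lambda_{k,j}\le eD^2(3DLj)^{D-1}F_k.
$$
We can therefore choose $L$, depending only on $D$, so that $L^{-j}\Lambda_{k,j}\le F_k/2$ for all $j\ge D$. The terms with $j\ge D$ can then be omitted from the definition of $F_k$. At $y=\nu(B)$, the remaining products are differences of rectangle probabilities with at most $D-1=2d-1$ treatments. Hence
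$$
F_k\{\nu(B)\}\le\Delta'_k:=\Delta_k+2\tau \tag{9}
$$
for every cell $B$ of order $k$.

**Step 2: a system for each scale.** Choose an Auerbach basis for $F_k$. This is a basis $e_1,\ldots,e_D$ with $F_k(e_i)=1$ whose coordinate functionals satisfy $|e_i^*|\le F_k$. Give a matrix $W$ the coordinates $e_i^*(We_j)$. Its operator norm for $F_k$ lies between the maximum and the sum of their absolute values.

For each $a$, apply Lemma 2 to $M_a$ in these coordinates. Take $\rho_z(W)$ to be the $\ell_1$ norm of column $z$ in the original basis. The hypothesis holds by (8). With $\lambda_k=\{(\log2m)/k\}^{1/2}$, we obtain matrices $M_a^k(x)$ such that, for every $y$ and every probe $u$,
$$
\sum_x\|M^k_a(x)y\|_1\le\|y\|_1,\qquad\sum_xF_k\{M^k_a(x)y\}\le CF_k(y), \tag{10}
$$
$$
F_k\{(M_a^k-M_a)(u)y\}\le C\lambda_kF_k(y). \tag{11}
$$
Apply Lemma 2 also to $\nu$, with coordinates $e_i^*$, zero seminorms and the bound (9). This gives $\nu^k$ with
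$$
\sum_xF_k\{\nu^k(x)\}\le C\Delta_k',\qquad F_k\{(\nu^k-\nu)(u)\}\le C\lambda_k\Delta'_k. \tag{12}
$$

By (10) and Lemma 1, there is a polyhedral norm $G_k$ with
$$
F_k\le G_k\le Ct^{D-1}F_k,\qquad\sum_xG_k\{M_a^k(x)y\}\le(1+1/t)G_k(y). \tag{13}
$$
For a history $o_j$ following $\pi$, put $y^k(o_j)=M^k_{a_{j-1}}(x_j)\cdots M^k_{a_0}(x_1)\nu^k(x_0)$. Sum successively over $x_j,\ldots,x_0$, using (13) and (12). For $j\le t$ this gives
$$
\sum_{o_j}F_k\{y^k(o_j)\}\le Ct^{D-1}\Delta_k'. \tag{14}
$$
In particular,
$$
|\Psi(M^1,\nu^1)|\le Ct^{D-1}\Delta_1'. \tag{15}
$$

**Step 3: continuations are mixtures of probes.** Fix a time $s\le t$ and a prefix ending just before $x_s$. Define the row vector
$$
\xi(x)=\sum_{x_{s+1},\ldots,x_t}r_t(o_t)\,1^\top M^k_{a_{t-1}}(x_t)\cdots M^k_{a_s}(x_{s+1}),
$$
where $x_s=x$ and the subsequent treatments follow $\pi$. We claim that $x\mapsto\xi(x)e_i$ is a probability mixture of probes multiplied by a number in $[0,Ct^{D-1}]$.

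Let $\mathcal V$ consist of zero and the vertices of the unit ball of $G_k$, so that $|\mathcal V|\le N$. Any vector $y$ is a nonnegative combination of vertices with total weight $G_k(y)$. By (13), for each $y\in\mathcal V$ and each $a$, there is therefore a probability distribution $c(y',x\mid y,a)$ on pairs $(y',x)$ with
$$
(1+1/t)^{-1}M_a^k(x)y=\sum_{y'\in\mathcal V}c(y',x\mid y,a)\,y'.
$$
Any unused probability is assigned to $y'=0$ and an arbitrary donor.

Start this chain at time $s$ from a random vertex $Y_s$ with mean $e_i/G_k(e_i)$, and let $\pi$ choose the treatments. Iterating the last display gives
$$
\xi(x)e_i=G_k(e_i)(1+1/t)^{t-s}\,\mathbb E\{r_t(O_t)\,1^\top Y_t\}.
$$
The chain can be generated by drawing in advance an independent outcome for every time, state and treatment. Since $|1^\top y|\le G_k(y)\le1$ on $\mathcal V$, we can also draw an independent sign for each state $y$, with mean $1^\top y$. These draws form a script whose distribution does not depend on $x$. This proves the claim.

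For any $\mathbb R^D$-valued function $\mu$ on the donors, expansion in the Auerbach basis now gives
$$
\Big|\sum_x\xi(x)\mu(x)\Big|\le Ct^{D-1}\max_uF_k\{\mu(u)\}. \tag{16}
$$

**Step 4: comparison of consecutive scales.** Consider the scales $1,2,4,\ldots,2^{i_*},\infty$. At the last scale put
$$
(M^\infty,\nu^\infty)=(M,\nu),\qquad F_\infty=\|\cdot\|_1,\qquad\Delta'_\infty=3,\qquad\lambda_\infty=0.
$$
Then (11), (12) and (14) also hold at that scale. Both $F_k$ and $\Delta'_k$ are nondecreasing along the list. For consecutive scales $k<k'$, it follows that
$$
F_k\{(M_a^{k'}-M_a^k)(u)y\}\le C\lambda_kF_{k'}(y),\qquad
F_k\{(\nu^{k'}-\nu^k)(u)\}\le C\lambda_k\Delta'_{k'}. \tag{17}
$$

Write $\Psi(M^{k'},\nu^{k'})-\Psi(M^k,\nu^k)$ as a telescoping sum over $s=0,\ldots,t$. Term $s$ uses scale $k'$ before time $s$, the difference of the two systems at time $s$, and scale $k$ afterwards.

For $s\ge1$, apply (16) to each prefix with
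$$
\mu(x)=(M^{k'}_{a_{s-1}}-M^k_{a_{s-1}})(x)\,y^{k'}(o_{s-1}).
$$
By (17) and (14), the absolute value of term $s$ is at most
$$
Ct^{D-1}\lambda_k\sum_{o_{s-1}}F_{k'}\{y^{k'}(o_{s-1})\}\le Ct^{2D-2}\lambda_k\Delta'_{k'}.
$$
The term $s=0$ obeys the same bound, by (16) with $\mu=\nu^{k'}-\nu^k$. Therefore
$$
|\Psi(M^{k'},\nu^{k'})-\Psi(M^k,\nu^k)|\le Ct^{2D-1}\lambda_k\Delta'_{k'}.
$$
Sum over consecutive scales and add (15). No constant depends on $\tau$, so letting $\tau\to0$ proves (2). ∎

## S3. Proof of Theorem 1

We show that the empirical model computed from the hidden states satisfies (1) and has nearly correct values. Proposition 1 then transfers this accuracy to every solution of (1). Take $T=2d-1$. Constants may now depend on $(d,K,b)$.

### Uniform deviations

Consider the following functions of one trajectory, including its hidden states:

- the summands defining $\hat p(R)$, for $R\in\mathcal R(\pi,t,k)$;
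- $I(Z_0=z')\phi(X_0)$;
- $\sum_{j<T}I(Z_j=z,A_j=a,Z_{j+1}=z')\phi(X_{j+1})$.

Here $\pi\in\Pi$, and $\phi$ is a $(\pi,t)$-probe or the indicator of a cell of order $k$ made from such probes. Call this class $\mathcal F_{t,k}$. Its members are bounded by $C$. Write $\mathbb Ef$ for the expectation over a new study patient, with $f$ held fixed.

The class depends on the data through the donors. We handle this by sample compression (Littlestone & Warmuth, 1986).

**Lemma 3.** *For $t,k\le n$ and $\delta'\in(0,1)$, with probability at least $1-\delta'$,*
$$
\sup_{f\in\mathcal F_{t,k}}|\mathbb P_nf-\mathbb Ef|\le C\left\{\frac{t(k+v)\log n+\log(1/\delta')}{n}\right\}^{1/2}.
$$
*The same holds if scripts may also use a fixed set of at most $2dKn$ further points.*

*Proof.* Each function uses at most $Ck$ scripts. Label donors by patient and visit. There are at most $\exp(Ctk\log n)$ ways to choose the labelled scripts, Boolean formulae and other discrete indices. Fix one choice, and condition on the at most $Ctk$ patients whose measurements it uses.

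If these patients make up more than half the sample, the asserted bound is trivial for large $C$. Otherwise their contribution to $\mathbb P_nf-\mathbb Ef$ is at most $C(tk/n)^{1/2}$. The other patients are independent of the scripts. Only $\pi$ and the coefficients of the cells remain free.

Evaluating the probes on any $n$ trajectories requires at most $Ckn$ runs of scripts, each with at most $t$ decisions. Reveal the decisions in $t$ rounds. By A.4, they have at most $(Ckn)^{vt}$ joint outcomes. Given the probe values, each linear inequality has at most $(2dn+1)^{k+1}$ patterns, by Sauer's lemma. The class therefore has at most $\exp\{Ct(k+v)\log n\}$ restrictions to any $n$ trajectories.

Symmetrization and the finite-class maximal inequality bound the expected supremum by $C\{t(k+v)(\log n)/n\}^{1/2}$. The bounded differences inequality adds at most $C(x/n)^{1/2}$ with probability $1-e^{-x}$ (Boucheron et al., 2013). Take $x=Ctk\log n+\log(1/\delta')$ and apply a union bound over the discrete choices.

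The additional fixed points change only the constant. The suprema are measurable because $\Pi$ is countable and the indicator of every open half-space is a pointwise limit of indicators of rational ones. ∎

Put $\delta'=\delta/(2n^2)$. With probability at least $1-\delta/2$, the deviations in Lemma 3 are at most $C\eta_{t,k}$ for all $t,k\le n$. We work on this event.

### Rare states

Let $w_{za}=\sum_{j<T}\operatorname{pr}(Z_j=z,A_j=a)$ in the study. For every regime $\pi$, time $s$, state $z$ and treatment $a$,
$$
\operatorname{pr}^\pi_{\theta_0}(Z_s=z)\le b^{-d}(s+1)^{d-1}w_{za}. \tag{18}
$$

To see this, suppose that $Z_s=z$. Go back to the first visit to $z$, then to the first visit to the state that preceded it, and continue until time zero. This produces distinct states $z_0=Z_0,\ldots,z_j=z$, with $j\le d-1$. The transitions from $z_{i-1}$ to $z_i$ occur at increasing times, under some treatments $a_i$.

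For specified states, times and treatments, successive conditioning bounds the probability of these transitions by
$$
\nu_0(\{z_0\}\times\mathcal X)\prod_{i=1}^j\kappa_0(\{z_i\}\times\mathcal X\mid z_{i-1},a_i).
$$
In the study, the probability of making the same transitions in the first $j$ steps and then receiving $a$ is at least $b^{j+1}$ times this product. There are at most $(s+1)^{d-1}$ choices of times. Summing over states, treatments and $j\le d-1<T$ proves (18).

### A model that satisfies the inequalities

Define $\theta^\circ=(\nu^\circ,\kappa^\circ)$ as follows. Let $\nu^\circ$ be the empirical law of $(Z_0,X_0)$. Let $\kappa^\circ(\cdot\mid z,a)$ be the empirical law of $(Z_{j+1},X_{j+1})$ among transitions from $(z,a)$. If there are no such transitions, use a point mass at any state and donor. This model is supported on the donors and has rational probabilities.

Write $\kappa(z',\phi\mid z,a)=\int\phi(x)\,\kappa(\{z'\}\times dx\mid z,a)$. Let $\hat w_{za}$ be the empirical version of $w_{za}$. For the third type of function $f$ in $\mathcal F_{t,k}$,
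$$
w_{za}(\kappa^\circ-\kappa_0)(z',\phi\mid z,a)=(w_{za}-\hat w_{za})\,\kappa^\circ(z',\phi\mid z,a)+\mathbb P_nf-\mathbb Ef.
$$
This identity also holds when $\hat w_{za}=0$. The whole space is a cell, so Lemma 3 controls both terms on the right. Thus
$$
w_{za}\,|(\kappa^\circ-\kappa_0)(z',\phi\mid z,a)|\le C\eta_{t,k}. \tag{19}
$$
The corresponding baseline errors are at most $C\eta_{t,k}$ as well.

For $R\in\mathcal R(\pi,t,k)$, expand $p_{\theta^\circ}(R)-p_{\theta_0}(R)$ as a telescoping sum, using $\theta_0$ before the changed factor and $\theta^\circ$ after it. The mass arriving at state $z$ is at most $Cw_{za}$, by (18). The continuation probabilities lie in $[0,1]$. Hence (19) gives
$$
|p_{\theta^\circ}(R)-p_{\theta_0}(R)|\le C\eta_{t,k}.
$$
Lemma 3 gives the same bound for $|\hat p(R)-p_{\theta_0}(R)|$. Thus $\theta^\circ\in\hat\Theta$ when $C_0$ is large enough.

### The values of that model

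Fix $t\le n$. Independently of the data, draw an array $\Omega$ containing one baseline pair from $\nu_0$ and one pair from $\kappa_0(\cdot\mid z,a)$ for each $(z,a)$ and each time $1,\ldots,t$. All these draws are independent. The array generates a trajectory from the true model under every regime.

For fixed $\Omega$, apply Lemma 3 with $k=1$, allowing scripts to use the measurements in $\Omega$. Call $\Omega$ *bad* if the conclusion fails. By Fubini's theorem and Markov's inequality, the conditional probability of a bad array, given the data, exceeds $1/n$ with probability at most $n\delta'$. Outside a further event of probability $\delta/2$, it is therefore at most $1/n$ for every $t\le n$.

Expand $\mathbb E^\pi_{\theta^\circ}r_t-\mathbb E^\pi_{\theta_0}r_t$ as before, and generate the true prefix from $\Omega$. Given that prefix and $(Z_s,X_s)=(z',x)$, the expected reward under $\theta^\circ$ is a probability mixture of probes in $x$. Their tables are drawn from $\kappa^\circ$, and all their signs are positive.

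If $\Omega$ is not bad, (19) holds for these probes. The conditional error from changing the transition at time $s\ge1$ is then at most $C\eta_{t,1}/w_{za}$ when $(Z_{s-1},A_{s-1})=(z,a)$. By (18), this pair has probability at most $Ct^{d-1}w_{za}$; pairs with $w_{za}=0$ have probability zero. On a bad array the conditional error is at most one. The baseline term is at most $C\eta_{t,1}$. Summing over $s$ gives
$$
\sup_{\pi\in\Pi}|\mathbb E^\pi_{\theta^\circ}r_t-\mathbb E^\pi_{\theta_0}r_t|\le Ct^d\eta_{t,1}+t/n. \tag{20}
$$

### Conclusion

Both $\hat\theta$ and $\theta^\circ$ satisfy (1). For this pair, $\Delta_k\le2C_0\eta_{t,k}$ for every $\pi\in\Pi$ and all $t,k\le n$. Apply Proposition 1 with $i_*=\lfloor\log_2n\rfloor$ and $m\le2dn$. We have
$$
\sum_{i=0}^{i_*}2^{-i/2}\eta_{t,2^i}\le C(t/n)^{1/2}\left[(\log n)^{3/2}+(v\log n)^{1/2}+\{\log(1/\delta)\}^{1/2}\right].
$$
Together with (20), this gives
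$$
\sup_{\pi\in\Pi}|\mathbb E^\pi_{\hat\theta}r_t-\mathbb E^\pi_{\theta_0}r_t|
\le Ct^{4d}\,\frac{\log n}{n^{1/2}}\left[\log n+v^{1/2}+\{\log(1/\delta)\}^{1/2}\right].
$$
For $t>n$ the same bound is trivial, because the left side is at most one. Finally,
$$
(1-\gamma)\sum_{t\ge1}\gamma^{t-1}t^{4d}\le(4d)!\,H^{4d}.
$$
This proves I on an event of probability at least $1-\delta$ that does not depend on $\gamma$. Statements II and III follow directly from I. ∎

## S4. Proof of Theorem 2

We use the standard device of matching the moments of finite mixtures; see Lindsay (1989) and Wu & Yang (2020). Constants here depend only on $d$. Put $r=2d-1$.

Fix a distribution $\Gamma_0$ with $d$ distinct atoms in $(1,2)$ and positive weights. The map from atoms and weights to the moments of orders $0,\ldots,r$ has a nonsingular Jacobian, which is a confluent Vandermonde matrix with rescaled columns. For $0<\epsilon\le\epsilon_0(d)$, there is therefore a $d$-atom distribution $\Gamma_\epsilon$ on $(1,2)$ with the same moments below order $r$ and an $r$th moment larger by $\epsilon$.

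The difference $\Gamma_\epsilon-\Gamma_0$ has at most $r+1$ atoms and annihilates polynomials of degree below $r$. It is thus $\epsilon$ times a divided difference of order $r$. For smooth $f$,
$$
\int f\,d(\Gamma_\epsilon-\Gamma_0)=\epsilon f^{(r)}(y_*)/r!\qquad\text{for some }y_*\in[1,2]. \tag{21}
$$

Each distribution defines a $d$-state model whose states are its atoms. Draw the initial state from that distribution and set $X_0=0$. In state $y$, under any treatment, the next measurement is one with probability $p=y/(4H)$. After a zero the state is unchanged, and after a one it is drawn afresh.

The value of every regime is the mixture average of
$$
f(y)=\frac{(1-\gamma)(1-p)}{1-\gamma+\gamma p}.
$$
Since $1-\gamma+\gamma p\le3/(2H)$,
$$
\frac{|f^{(r)}(y)|}{r!}=\frac{(1-\gamma)\gamma^{r-1}(4H)^{-r}}{(1-\gamma+\gamma p)^{r+1}}\ge\gamma^{r-1}4^{-r}(2/3)^{r+1}.
$$
By (21), the two values differ. They differ by at least $c\epsilon$ when $H\ge2$.

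Let $j$ be the number of zeros observed since baseline or since the last one. The conditional probability that the next measurement is one is
$$
\frac{\int p(1-p)^j\,d\Gamma}{\int(1-p)^j\,d\Gamma},\qquad 0\le j<T. \tag{22}
$$
If $T\le2d-2$, both integrands have degree below $r$. The two models then give the data the same law, which proves I.

Now suppose that $r\le T\le H$. The denominators in (22) are at least $1/2$, and the ratios lie in $[1/(4H),1/2]$. By (21), the numerators differ by at most $C\epsilon H^{-1}(T/H)^{r-1}$ and the denominators by at most $C\epsilon(T/H)^r$. The ratios therefore differ by at most $C\epsilon H^{-1}(T/H)^{r-1}$.

The treatment probabilities cancel in the likelihood ratio. Bounding each Bernoulli divergence by its chi-squared divergence, the chain rule shows that the Kullback–Leibler divergence between the two laws of the sample is at most
$$
Cn\epsilon^2(T/H)^{2r-1}.
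$$
Choose $\epsilon=c'\min\{1,(H/T)^{r-1/2}n^{-1/2}\}$, with $c'\le\epsilon_0$ small enough that the divergence is at most $1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. Every estimator therefore misses one of the two values by at least half their difference, with probability at least $1/4$. This proves II. ∎

## References

Boucheron, S., Lugosi, G. & Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Colbrook, M. J. & Stepaniants, G. (2026). Numerical linear algebra, explained: twenty problem resolutions. arXiv:2611.40370.

Epperlein, J. & Wirth, F. (2023). The joint spectral radius is pointwise Hölder continuous. arXiv:2311.18633.

Ertefaie, A. (2014). Constructing dynamic treatment regimes in infinite-horizon settings. arXiv:1406.0764.

Gowers, W. T. (2010). Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bull. Lond. Math. Soc.* **42**, 573–606.

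Green, B. & Tao, T. (2008). The primes contain arbitrarily long arithmetic progressions. *Ann. Math.* **167**, 481–547.

Hsu, D., Kakade, S. M. & Zhang, T. (2012). A spectral algorithm for learning hidden Markov models. *J. Comput. Syst. Sci.* **78**, 1460–1480.

Hu, Y. & Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.* **51**. arXiv:2110.12343.

Kwon, J., Mannor, S., Caramanis, C. & Efroni, Y. (2024). RL in latent MDPs is tractable: online guarantees via off-policy evaluation. arXiv:2406.01389.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.* **17**, 722–740.

Littlestone, N. & Warmuth, M. (1986). Relating data compression and learnability. Technical report, University of California, Santa Cruz.

Liu, Q., Chung, A., Szepesvári, C. & Jin, C. (2022). When is partially observable reinforcement learning not scary? arXiv:2204.08967.

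Luckett, D. J. et al. (2020). Estimating dynamic treatment regimes in mobile health using V-learning. *J. Am. Statist. Assoc.* **115**, 692–706.

Murphy, S. A. (2003). Optimal dynamic treatment regimes. *J. R. Statist. Soc. B* **65**, 331–355.

Paz, A. (1971). *Introduction to Probabilistic Automata*. Academic Press.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Reingold, O., Trevisan, L., Tulsiani, M. & Vadhan, S. (2008). Dense subsets of pseudorandom sets. *Proc. 49th IEEE Symp. Foundations of Computer Science*.

Robins, J. M. (2004). Optimal structural nested models for optimal sequential decisions. *Proc. Second Seattle Symposium in Biostatistics*. Springer.

Robins, J. M. & Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* **16**, 285–319.

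Sekhari, A., Dann, C., Mohri, M., Mansour, Y. & Sridharan, K. (2021). Agnostic reinforcement learning with low-rank MDPs and rich observations. *Adv. Neural Inf. Process. Syst.* **34**.

Shi, C., Zhang, S., Lu, W. & Song, R. (2022). Statistical inference of the value function for reinforcement learning in infinite-horizon settings. *J. R. Statist. Soc. B* **84**, 765–793.

Tran, A., Bibaut, A. & Kallus, N. (2024). Inferring the long-term causal effects of long-term treatments from short-term experiments. arXiv:2311.08527.

Uehara, M. et al. (2023). Future-dependent value-based off-policy evaluation in POMDPs. *Adv. Neural Inf. Process. Syst.* **36**.

Wu, Y. & Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48**, 1981–2007.

Xu, Z., Laber, E., Staicu, A.-M. & Severus, E. (2020). Latent-state models for precision medicine. arXiv:2005.13001.

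Zhang, Y. & Jiang, N. (2025). Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. *Int. Conf. Learning Representations*.
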